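# A Short Proof of a Corrected Master Theorem for Divide-Factor-Combine

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a large matrix factorization problem into blocks pays off only if the block estimates can be recombined with little loss. The Coherence Master Theorem of Mackey, Talwalkar and Jordan makes this guarantee for three recombination rules. We give a short analysis based on one sampling lemma and a two-line projection inequality. The theorem cannot be proved exactly as printed: we show that its column projection and Nyström bounds are false for general base algorithms. We prove its other assertions at full strength and prove corrected forms of these two under the original sampling conditions. Where the original column projection argument is valid, our proof improves its factor from $2+\epsilon$ to $\sqrt{2+\epsilon}$.

## 1 Introduction

Convex methods for matrix completion and robust factorization have strong guarantees but are costly on large inputs. The Divide-Factor-Combine (DFC) framework of Mackey, Talwalkar and Jordan [13], hereafter MTJ, runs such a method on random submatrices and merges the results. Its central result, the Coherence Master Theorem, says that the submatrices stay incoherent and that merging inflates the total error by only a constant factor.

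The published proof passes through several layers. A matrix multiplication estimate is inserted into the subsampled regression theory of Drineas et al. [8]. The resulting constant-probability bound is amplified by splitting the sample, and then composed with a second regression bound. Random projection is delegated to a theorem of Halko et al. [10].

In this paper we compare the merged estimate directly with the target matrix. Because the target has low rank, its residual after a projection can be read off from any well-conditioned set of columns. The projection bounds then need no regression theory, no amplification and no imported approximation theorem. The Nyström bound needs one further variance calculation.

The direct comparison also exposes an error. MTJ apply a theorem about sampling from a *fixed* matrix to a matrix that *depends on the sample*, and two of their conclusions fail as a result. Our theorem therefore differs from theirs in exactly those two conclusions, and we give a counterexample to each.

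Much of our method has precedents. The projection inequality is a variant of the structural bounds of Halko et al. [10, Thm. 9.1] and Boutsidis et al. [4, Lem. 3.1]. The closest earlier analyses are those of Chiu and Demanet [5], who pair such a bound with matrix concentration in the spectral norm, and Hamm and Huang [11], who bound CUR errors by the noise on the sampled rows and columns. With uniform weights, our sampling lemma is the standard matrix Chernoff bound [1, 9, 16]. Its weighted form is a random analogue of the dual-set sparsification in [4]. We know of no earlier record of the weighted form, of the median rank lemma below, or of the counterexamples.

Sec. 2 describes the algorithms, and Sec. 3 recalls the published statement and outlines our argument. Sec. 4 states the results, Sec. 5 gives the counterexamples, and Sec. 6 concludes. The appendices prove the results of Sec. 4.

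**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $\tau_k(X)$ for the distance from $X$ to the matrices of rank at most $k$. The compact SVD of $X$ is $U_X\Sigma_XV_X^\top$, its pseudoinverse is $X^+$, and $P_X=XX^+$. All projections are orthogonal, and $P^\perp=I-P$. For an index set $J$, the matrix $X_J$ consists of the rows of $X$ indexed by $J$. Throughout, $m,n\ge2$ and $\epsilon,\delta\in(0,1]$.

## 2 The Divide-Factor-Combine Framework

### 2.1 Matrix Coherence

For $V\in\mathbb R^{n\times r}$ with orthonormal columns and rows $v_j^\top$, let $\mu_0(V)=\frac nr\max_j\|v_j\|^2\ge1$. For $L\in\mathbb R^{m\times n}$ of rank $r$, let
$$\mu_0(L)=\max\{\mu_0(U_L),\mu_0(V_L)\},\qquad \mu_1(L)=\sqrt{mn/r}\,\max_{i,j}|(U_LV_L^\top)_{ij}|,$$
with the convention $\mu_0(0)=1$. The matrix $L$ is *$(\mu,r)$-coherent* if it has rank $r$, $\mu_0(L)\le\mu$ and $\mu_1(L)^2\le\mu$.

The target $L_0\in\mathbb R^{m\times n}$ is $(\mu,r)$-coherent. We observe some entries of a corrupted version $M$ of $L_0$. A *base algorithm* is any procedure that turns an observed submatrix of $M$ into an estimate of the matching submatrix of $L_0$.

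### 2.2 Combining by Projection

Partition the columns uniformly at random into sets $J_1,\dots,J_t$ of size $l=n/t$. Let $C_{0,i}$ be the $i$th block of $L_0$, let $\hat C_i$ be its estimate, and put $E_i=\hat C_i-C_{0,i}$. Assemble the $\hat C_i$ into a matrix $A$, with each column in its original position, and put $E=A-L_0$. Thus $\|E\|^2=\sum_i\|E_i\|^2$.

- **DFC-Proj** returns $\hat L^{proj}=P_{\hat C_1}A$.
- **DFC-Proj-Ens**, the ensemble variant of MTJ, returns $\hat L^{ens}=\frac1t\sum_iP_{\hat C_i}A$.
- **DFC-RP** sets $k$ to the median rank of the $\hat C_i$ and draws a fresh $n\times(k+p)$ Gaussian matrix $G$. It returns $\hat L^{rp}=PA$, where $P$ projects onto the $k$ leading left singular vectors of $(AA^\top)^qAG$. We allow any integer $q\ge0$.

### 2.3 Combining by the Generalized Nyström Method

**DFC-Nys** samples $l$ columns and $d$ rows uniformly without replacement. It computes estimates $\hat C=C_0+E_C$ and $\hat R=R_0+E_R$ of the matching submatrices $C_0,R_0$ of $L_0$. It returns $\hat L^{nys}=\hat C\hat W^+\hat R$, where $\hat W$ consists of the sampled rows of $\hat C$. The number $d$ may depend on $\hat C$. Given $d$, the rows are drawn independently of the column stage.

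## 3 Roadmap of Theoretical Analysis

### 3.1 The Published Statement

We refer to the arXiv version of [13]. Its master theorem assumes, for a fixed constant $c$, that
$$l\ge cr\mu\log(n)\log(2/\delta)/\epsilon^2,\qquad p\ge242\,r\log(14/\delta)/\epsilon^2. \tag{1}$$
It asserts that, with probability at least $1-\delta$, every $C_{0,i}$ is $(\frac{r\mu^2}{1-\epsilon/2},r)$-coherent and both DFC-Proj and DFC-RP satisfy
$$\|L_0-\hat L\|\le(2+\epsilon)\|E\|. \tag{2}$$
For DFC-Nys it further assumes
$$d\ge cl\mu_0(\hat C)\log(m)\log(4/\delta)/\epsilon^2. \tag{3}$$
It then asserts that, with probability at least $(1-\delta)(0.8-\delta)$, the matrices $C_0$ and $R_0$ obey the same coherence bound and
$$\|L_0-\hat L^{nys}\|\le(2+3\epsilon)\sqrt{\|E_C\|^2+\|E_R\|^2}. \tag{4}$$

MTJ's argument for DFC-Proj is valid when $A$ is independent of the partition. Their argument for DFC-RP yields (2) for the simplified estimate $P_{AG}A$, which omits the median rank, the truncation and the powers.

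### 3.2 Outline of the Proof

1. *Bound one eigenvalue.* A random set of rows of $V_{L_0}$ is well conditioned (Lem. 1). This gives the coherence claims.
2. *Pass from a block to the whole matrix.* A projection that fixes $\hat C_i$ has residual at most $\|E_i\|$ on $C_{0,i}$. By step 1, its residual on $L_0$ is at most about $\sqrt t\,\|E_i\|$ (Lem. 2).

These two steps replace the original chain of results. Lems. 3 and 4 are needed only for the features of DFC-RP that the original proof does not treat.

## 4 Coherence-based Theoretical Analysis

### 4.1 Analysis of Randomized Approximations

#### 4.1.1 Column Sampling

Our first lemma shows that a uniform sample, after a few heavy indices are removed, carries nearly as much of every direction as it carries of any prescribed weight. The proof is in App. A.

**Lemma 1 (Weighted Sampling).** *Let $V\in\mathbb R^{n\times r}$ have orthonormal columns and rows $v_j^\top$ with $\|v_j\|^2\le K/n$. Fix $\eta\in(0,1)$ and weights $w_j\ge0$ summing to one. Let $J$ be a uniform $l$-subset of $\{1,\dots,n\}$, and let $J'=\{j\in J:(1-\eta)w_j\le K/n\}$. Then, with probability at least $1-re^{-\eta^2l/(8K)}$,*
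$$V_{J'}^\top V_{J'}\succ(1-\eta)\Big(\sum_{j\in J'}w_j\Big)I .$$

Since $K\ge r\ge1$, uniform weights give $J'=J$ and $V_J^\top V_J\succ(1-\eta)\frac lnI$.

#### 4.1.2 Projection Analysis

The next lemma is deterministic, so the error $F$ may depend on the sample in any way. The proof is in App. B.

**Lemma 2 (Projection).** *Suppose that $V_{L_0}^\top SS^\top V_{L_0}\succeq\lambda I$ with $\lambda>0$, and that a projection $P$ fixes the columns of $L_0S+F$. Then, for every $A\in\mathbb R^{m\times n}$,*
$$\|P^\perp L_0\|^2\le\|F\|^2/\lambda\qquad\text{and}\qquad\|L_0-PA\|^2\le\|F\|^2/\lambda+\|A-L_0\|^2 .$$

#### 4.1.3 Random Projection Analysis

We use two textbook facts about a standard Gaussian matrix $\Gamma$. For $u\ge0$, each of the following has probability at most $e^{-u^2/2}$:

- $\sigma_h(\Gamma)<\sqrt s-\sqrt h-u$, when $\Gamma$ is $h\times s$ with $h\le s$ [7, Thm. II.13];
- $f(\Gamma)>\mathbb Ef(\Gamma)+\tau u$, when $f$ is $\tau$-Lipschitz [3, Thm. 5.6].

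Let $G$ have $s\ge p$ columns, and rescale its entries to have variance $1/s$. This changes no estimate. Put $a=\epsilon/7$ and $u^2=2\log(14/\delta)$. By (1), $(\sqrt r+u)/\sqrt s\le\epsilon/22+\epsilon/11\le a$. Hence each of the following fails with probability at most $\delta/14$:

- **(G1)** $\sigma_h(W^\top G)\ge1-a$, for a fixed $W$ with $h\le r$ orthonormal columns;
- **(G2)** $f(G)\le\mathbb Ef(G)+(a-\sqrt{r/s})\,\tau$, for a fixed $\tau$-Lipschitz function $f$.

The last two lemmas show that the median rank is large enough, and that truncation and powers do little harm. They are proved in Apps. D and E.

**Lemma 3 (Median Rank).** *Let $V=V_{L_0}$ satisfy $V_{J_i}^\top V_{J_i}\succeq\frac8{9t}I$ for all $i$. If at least half of the $\hat C_i$ have rank at most $k$, then $\tau_{\min(k,r)}(A)\le\frac32\|A(I-VV^\top)\|$.*

**Lemma 4 (Truncated Sketch).** *Fix $A$, $q\ge0$ and $0\le h\le r$, and let $G$ be as above. Let $P$ project onto the $h$ leading left singular vectors of $(AA^\top)^qAG$. Then $\|P^\perp A\|\le(1+\epsilon/2)\tau_h(A)$ with probability at least $1-3\delta/14$.*

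For $q=0$, and apart from its constants, Lem. 4 is a known property of projection-cost-preserving sketches [6, 14]. Our bound on the tail term follows those papers.

### 4.2 Coherence Master Theorem

We can now state the main result, which is proved in App. C. The constant used by MTJ exceeds $60000$, so their hypotheses imply ours.

**Theorem 5 (Corrected Coherence Master Theorem).** *Assume (1) with $c=4000$. For any base algorithm, the following hold jointly with probability at least $1-\delta$.*

*(i) Every $C_{0,i}$ is $(\frac{r\mu^2}{1-\epsilon/2},r)$-coherent.*

*(ii) $\|L_0-\hat L^{rp}\|\le(2+\epsilon)\|E\|$ and $\|L_0-P_{AG}A\|\le\sqrt{2+\epsilon}\,\|E\|$.*

*(iii) $\|L_0-\hat L^{proj}\|^2\le\|E\|^2+(1+\epsilon)\,t\|E_1\|^2$ and $\|L_0-\hat L^{ens}\|\le\sqrt{2+\epsilon}\,\|E\|$.*

*(iv) If $A$ is independent of the partition, then $\|L_0-\hat L^{proj}\|\le\sqrt{2+\epsilon}\,\|E\|$.*

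*If (3) also holds, then DFC-Nys satisfies the following with probability at least $(1-\delta)(0.8-\delta)$.*

*(v) $C_0$ and $R_0$ are $(\frac{r\mu^2}{1-\epsilon/2},r)$-coherent, and*
$$\|L_0-\hat L^{nys}\|\le(1+\epsilon)\sqrt{\tfrac nl\|E_C\|^2+\tfrac md\|E_R\|^2}.$$

**Remark.** Part (iii) gives the printed bound (2) for DFC-Proj whenever $t\|E_1\|^2\le3\|E\|^2$. If one base algorithm is run on every block, the $\|E_i\|$ are exchangeable. By Markov's inequality, (2) then holds with probability at least $2/3-\delta$.

### 4.3 Consequences for Noisy Completion and Robust Factorization

MTJ derive their application results by using (i) to show that, with high probability, every block obeys $\|E_i\|\le c_e\sqrt{ml}\,\Delta$. Here $\Delta$ is the noise level and $c_e$ is a constant. On that event, Thm. 5 gives
$$\|L_0-\hat L^{proj}\|\le\sqrt{2+\epsilon}\;c_e\sqrt{mn}\,\Delta,\qquad\|L_0-\hat L^{rp}\|\le(2+\epsilon)\,c_e\sqrt{mn}\,\Delta .$$
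Thm. 5 can therefore replace the printed theorem in the DFC-Proj and DFC-RP corollaries with no loss.

For DFC-Nys, the same substitution gives $(1+\epsilon)c_e\sqrt{2mn}\,\Delta$. We neither prove nor refute the bound of order $\sqrt{ml+dn}\,\Delta$ stated in those corollaries.

## 5 Counterexamples

Both examples use a fully observed matrix and a $(1,1)$-coherent target. They work for every $c$ and every $\epsilon\in(0,1]$.

### 5.1 Column Projection

Take $t=18$, $\delta<1/18$ and $n=18l$, with $l$ large enough for (1). Let $u=\mathbf 1/\sqrt m$ and $L_0=u\mathbf 1^\top$. Form $M$ by replacing the first column of $L_0$ with $\sqrt l\,w$, where $w\perp u$ is a unit vector. Let the base algorithm return the best rank-one approximation of its input.

The clean blocks are recovered exactly. The remaining block has singular values $\sqrt l$ and $\sqrt{l-1}$, so its estimate keeps the column $\sqrt l\,w$ and sets the others to zero. Thus $\|E\|^2=(l+1)+(l-1)=2l$.

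With probability $1/18>\delta$, that block is the first. In that case $P_{\hat C_1}=ww^\top$, and
$$\|L_0-\hat L^{proj}\|^2=n+l=19l>18l\ge(2+\epsilon)^2\|E\|^2 .$$
So the printed claim (2) fails for DFC-Proj. Letting $t$ grow, with $\delta<1/t$, shows that no other absolute constant works.

### 5.2 The Generalized Nyström Method

Fix $\delta<0.8$, and take $m=n$ and $M=L_0=\mathbf 1\mathbf 1^\top$. Use the base algorithm studied by MTJ: on input $B$, minimize the nuclear norm $\|X\|_*$ subject to $\|B-X\|\le\Delta$. Take $\Delta=1$.

Every feasible $X$ has $\|X\|_*\ge\|X\|\ge\|B\|-1$. For an all-ones block $B$, the unique minimizer is therefore $(1-1/\|B\|)B$. Hence $\|E_C\|=\|E_R\|=1$ and $\hat L^{nys}=(1-1/\sqrt{nd})L_0$.

The left side of (4) equals $\sqrt{n/d}$, while the right side is at most $5\sqrt2$. Since $\mu_0(\hat C)=1$, conditions (1) and (3) allow $d=O(\log^2n)$. So (4) fails with probability one for large $n$.

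The weights in (v) cannot be improved beyond the factor $1+\epsilon$. For this $L_0$, both $(\hat C,\hat R)=(0,R_0)$ and $(\hat C,\hat R)=(C_0,0)$ make the error equal to the square root in (v).

## 6 Conclusions

The coherence analysis of DFC reduces to a lower bound on one eigenvalue and the Pythagorean theorem. This view also shows what each combination rule pays for. Projection onto one block magnifies that block's error by about $\sqrt t$, whereas the ensemble and random projection rules depend only on the total error. We have not treated the spikiness analysis of MTJ, and we leave open the best constants in parts (ii)–(iv).

## Appendix A. Proof of Lemma 1: Weighted Sampling

We first recall Hoeffding's comparison [12, Sec. 6], with its proof. Draw independent uniform indices $j_1,j_2,\dots$, and realize $J$ as the set of the first $l$ distinct values. Given $J$, each of $j_1,\dots,j_l$ is uniform on $J$, by symmetry. So, for any matrices $X_j$ and any convex $\phi$, Jensen's inequality gives
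$$\mathbb E\,\phi\Big(\sum_{j\in J}X_j\Big)\le\mathbb E\,\phi\Big(\sum_{b=1}^lX_{j_b}\Big). \tag{5}$$

Define
$$X_j=\tfrac nK\big(v_jv_j^\top-(1-\eta)w_jI\big)\quad\text{if }(1-\eta)w_j\le K/n,\qquad X_j=0\quad\text{otherwise}.$$
The first expression averages to $\frac\eta KI$ over all $j$. It is negative definite wherever we replaced it by zero, so $\mathbb EX_{j_1}\succeq\frac\eta KI$.

Each nonzero $X_j$ is a difference of two commuting matrices that lie between $0$ and $I$. Hence $-I\preceq X_j\preceq I$ and $X_j^2\preceq\frac nK(v_jv_j^\top+w_jI)$, so $\mathbb EX_{j_1}^2\preceq\frac2KI$. Put $\theta=\eta/4$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{-\theta X_{j_1}}\preceq\Big(1-\frac{\theta\eta}K+\frac{2\theta^2}K\Big)I\preceq e^{-\eta^2/(8K)}I .$$

We finish as in [1], using two classical facts about symmetric matrices [2]. The function $\operatorname{tr}e^X$ is convex, and $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson). Apply (5), and then remove one independent summand at a time, to get
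$$\mathbb E\operatorname{tr}\exp\Big(-\theta\sum_{j\in J}X_j\Big)\le re^{-\eta^2l/(8K)} .$$
The conclusion of the lemma says that $\sum_{j\in J}X_j\succ0$. When it fails, the trace is at least one, so Markov's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 2: Projection

The rows of $P^\perp L_0$ lie in the span of $V_{L_0}$, and $P^\perp(L_0S+F)=0$. Hence
$$\lambda\|P^\perp L_0\|^2\le\|P^\perp L_0S\|^2=\|P^\perp F\|^2\le\|F\|^2 .$$
The second claim follows from $\|L_0-PA\|^2=\|P^\perp L_0\|^2+\|P(A-L_0)\|^2$. ∎

## Appendix C. Proof of Theorem 5: Corrected Coherence Master Theorem

Let $V=V_{L_0}$ and $\eta=\epsilon/10$. By (1),
$$\frac{\eta^2l}{8\mu r}\ge5\log(n)\log(2/\delta)\ge\log(4n/\delta).$$
Each use of Lem. 1 with $K=\mu r$ therefore fails with probability at most $r\delta/(4n)$. Since $tr\le n$, with probability at least $1-\delta/4$ we have
$$V_{J_i}^\top V_{J_i}\succeq\frac{1-\eta}t\,I\qquad\text{for all }i. \tag{6}$$
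We work on this event. The further events used for (i)–(iv) fail with total probability at most $\delta/4+2\delta/14+3\delta/14<3\delta/4$.

### C.1 Proof of the Coherence Bound

This step is essentially that of MTJ. By (6), $C_{0,i}=U_{L_0}\Sigma_{L_0}V_{J_i}^\top$ has rank $r$ and the same column space as $L_0$. Its row space has the orthonormal basis $V_{J_i}(V_{J_i}^\top V_{J_i})^{-1/2}$, whose rows have squared norm at most $\frac{\mu r}{(1-\eta)l}$. So $\mu_0(C_{0,i})\le\mu/(1-\eta)$, and by Cauchy–Schwarz,
$$\mu_1(C_{0,i})^2\le\frac{ml}r\cdot\frac{\mu r}m\cdot\frac{\mu r}{(1-\eta)l}=\frac{r\mu^2}{1-\eta}.$$
This proves (i).

### C.2 Proof of the Projection Bounds

We apply Lem. 2 with three choices of $S$.

*A block.* Let $S$ select the columns $J_i$, and let $F=E_i$. By (6),
$$\|L_0-P_{\hat C_i}A\|^2\le(1+\epsilon)\,t\|E_i\|^2+\|E\|^2 .$$
The case $i=1$ is the first claim of (iii). Averaging over $i$ and using the convexity of $\|\cdot\|^2$ gives the second.

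*The light columns of a block.* For (iv), condition on $A$, so that $J_1$ remains uniform. If $E=0$, use (iii). Otherwise let $w_j$ be the fraction of $\|E\|^2$ in column $j$, and apply Lem. 1 to $J=J_1$. Let $S$ select $J'$, and let $F=ES$. The lemma says that
$$\lambda:=\lambda_{\min}(V_{J'}^\top V_{J'})>(1-\eta)\|F\|^2/\|E\|^2 .$$
Thus $\|F\|^2/\lambda\le(1+\epsilon)\|E\|^2$, and Lem. 2 with $P=P_{\hat C_1}$ proves (iv).

*A Gaussian matrix.* Condition on the partition and on $A$, and take $S=G$ and $F=EG$. By (G1) we may take $\lambda=(1-a)^2$. Since $\mathbb E\|EG\|^2=\|E\|^2$, (G2) gives $\|F\|\le(1+a)\|E\|$. As $(\frac{1+a}{1-a})^2\le(1+\epsilon/3)^2\le1+\epsilon$, this proves the second claim of (ii).

### C.3 Proof of the DFC-Nys Bound

With probability at least $1-\delta/4$, the sampled columns satisfy the bound in (6). Condition on such a column stage, and put $N=P_{\hat C}^\perp L_0$. Then $C_0$ is coherent by C.1, and Lem. 2 gives
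$$\|N\|^2\le\frac n{(1-\eta)l}\|E_C\|^2. \tag{7}$$

Let $\mathcal I$ be the row sample, $U=U_{\hat C}$ and $K=l\mu_0(\hat C)$. The rows of $U$ and of $U_{L_0}$ have squared norm at most $K/m$, because $\operatorname{rank}\hat C\le l$ and $\mu r\le l$. By (3), Lem. 1 applies to each matrix with failure probability at most $\delta/4$. So $R_0$ is coherent, as in C.1, and $U_{\mathcal I}^\top U_{\mathcal I}\succeq(1-\eta)\frac dmI$. If $\hat C=0$, then (7) already gives the error bound, so assume $\hat C\ne0$.

Next comes the usual variance calculation of sketched regression [8, 15]. The matrix $U_{\mathcal I}^\top N_{\mathcal I}$ is a sum of $d$ sampled outer products, each with mean $U^\top N/m=0$. By (5),
$$\mathbb E\|U_{\mathcal I}^\top N_{\mathcal I}\|^2\le\frac{dK}{m^2}\|N\|^2 .$$
Condition (3) implies $d\ge5K/\eta^2$. By Markov's inequality, $\|U_{\mathcal I}^\top N_{\mathcal I}\|\le\eta\frac dm\|N\|$ with probability at least $0.8$. In that case $\|U_{\mathcal I}^+N_{\mathcal I}\|\le\frac\eta{1-\eta}\|N\|$.

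Write $\hat C=UX$, with $X$ of full row rank. Then $\hat W=U_{\mathcal I}X$, and so $\hat C\hat W^+=UU_{\mathcal I}^+$. Since $\hat R=U_{\mathcal I}U^\top L_0+N_{\mathcal I}+E_R$,
$$L_0-\hat L^{nys}=\big(N-UU_{\mathcal I}^+E_R\big)-UU_{\mathcal I}^+N_{\mathcal I}.$$

Let $\Theta^2=\frac nl\|E_C\|^2+\frac md\|E_R\|^2$. The two terms in parentheses are orthogonal, so by (7) their difference has norm at most $\Theta/\sqrt{1-\eta}$. The same bound holds for $\|N\|$. The total error is thus at most $(1-\eta)^{-3/2}\Theta\le(1+\epsilon)\Theta$. The failure probability is at most $0.2+3\delta/4$, which proves (v).

### C.4 Proof of the DFC-RP Bound

Condition on the partition and on $A$, which fixes $k$. Put
$$x=\|EV\|,\qquad z=\|E(I-VV^\top)\|=\|A(I-VV^\top)\|,$$
so that $x^2+z^2=\|E\|^2$. The range of the algorithm's projection $P$ contains the $\min(k,r)$ leading left singular vectors of the sketch. Lems. 4 and 3 therefore give $\|P^\perp A\|\le(1+\epsilon/2)\frac32z$.

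Now $(L_0-PA)V=P^\perp AV-EV$, while $(L_0-PA)(I-VV^\top)=-PA(I-VV^\top)$ has norm at most $z$. Hence
$$\frac{\|L_0-PA\|^2}{(1+\epsilon/2)^2}\le\Big(x+\frac32z\Big)^2+z^2=4(x^2+z^2)-3\Big(x-\frac z2\Big)^2\le4\|E\|^2 .$$
This is the first claim of (ii). ∎

## Appendix D. Proof of Lemma 3: Median Rank

Let $R=A^+A$. Take a polar decomposition $RV=W(V^\top RV)^{1/2}$, where $W$ has $r$ orthonormal columns, and put $F=AW$. Then $AV=F(V^\top RV)^{1/2}$, so $\|AV\|=\|FV^\top R\|$. By Pythagoras,
$$z^2:=\|A(I-VV^\top)\|^2=\|A\|^2-\|AV\|^2=\|A-FW^\top\|^2+\|FV^\top-FV^\top R\|^2 .$$

The $i$th block of $FV^\top R$ is $FV^\top A^+\hat C_i$, which has rank at most $k$ for at least $t/2$ indices $i$. Each such block contributes at least $\tau_k(FV_{J_i}^\top)^2\ge\frac8{9t}\tau_k(F)^2$ to the last term. Since $F$ has $r$ columns, $\tau_k(F)=\tau_h(F)$ for $h=\min(k,r)$. If $F'$ is a best rank-$h$ approximation of $F$, then
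$$z^2\ge\tfrac49\big(\|A-FW^\top\|^2+\|F-F'\|^2\big)=\tfrac49\|A-F'W^\top\|^2\ge\tfrac49\tau_h(A)^2 .\qquad∎$$

## Appendix E. Proof of Lemma 4: Truncated Sketch

The case $h=0$ is trivial. Otherwise let $B=(AA^\top)^qA$ and $Y=BG$, and let $W$ hold the $h$ leading right singular vectors of $B$. Put $T=B(I-WW^\top)$ and $\tau=\|T\|=\tau_h(B)$. Let $\Pi$ project onto the row space of $W^\top G$, and define
$$f(G)=\max_Q\big(\|QTG\|^2+\|Q^\perp T\|^2\big)^{1/2},$$
where $Q$ ranges over projections of rank $h$.

*Three Gaussian events.* With probability at least $1-3\delta/14$,
$$\sigma_h(W^\top G)\ge1-a,\qquad\|TG\Pi\|\le a\tau,\qquad f(G)\le(1+a)\tau .$$
The first bound is (G1). The second is (G2) applied given $\Pi$, since $TG$ is independent of $W^\top G$ and $\mathbb E\|TG\Pi\|^2=h\tau^2/s$.

For the third, $f$ is $\tau$-Lipschitz, and Cauchy–Schwarz gives $f^2\le\tau^2+\sqrt h\,\|T(GG^\top-I)T^\top\|$. In any orthonormal basis, the entries of $GG^\top-I$ have second moment at most $2/s$. Using the SVD of $T$, we get $\mathbb E\|T(GG^\top-I)T^\top\|^2\le2\tau^4/s$. So $\mathbb Ef\le(1+\sqrt{h/s})\tau$, and (G2) applies.

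*The bound for $B$.* Since $PY$ is a best rank-$h$ approximation of $Y$, we have $\|P^\perp Y\|^2\le\|Y\Pi^\perp\|^2$. Subtract $\|P^\perp Y\Pi^\perp\|^2$ from both sides and use $Y\Pi^\perp=TG\Pi^\perp$ to get
$$\|P^\perp Y\Pi\|\le\|PY\Pi^\perp\|\le\|PTG\| .$$
As $Y\Pi=BWW^\top G+TG\Pi$, it follows that $(1-a)\|P^\perp BW\|\le\|PTG\|+a\tau$. Therefore
$$\|P^\perp B\|=\big(\|P^\perp BW\|^2+\|P^\perp T\|^2\big)^{1/2}\le\frac{f(G)+a\tau}{1-a}\le\frac{1+2a}{1-a}\,\tau\le(1+\epsilon/2)\,\tau. \tag{8}$$

*From $B$ to $A$.* Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $AA^\top$, with orthonormal eigenvectors $u_j$. If $\lambda_h=0$, then (8) gives $P^\perp B=0$, and so $P^\perp A=0$. Otherwise rescale $A$ so that $\lambda_h=1$. Then $\tau_h(B)\le\tau_h(A)$.

Put $b_j=\|P^\perp u_j\|^2$ for $j\le h$ and $b_j=\|Pu_j\|^2$ for $j>h$. Since $\operatorname{tr}P=h$, these two groups have equal sums. Hence
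$$\|P^\perp A\|^2-\tau_h(A)^2=\sum_jb_j|\lambda_j-1|\le\sum_jb_j|\lambda_j^{2q+1}-1|=\|P^\perp B\|^2-\tau_h(B)^2 .$$
By (8), the right side is at most $\big((1+\epsilon/2)^2-1\big)\tau_h(A)^2$. ∎
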